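# Bounded multiplicity of distributionally stable equilibria in linear and supermodular games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Persistent payoff heterogeneity can give even a 2×2 coordination game any number of locally stable equilibria. We ask how many are robust to the way types are matched with actions. In any game with affine payoffs and additive, continuously distributed types, at most $2^{O(n^2)}$ equilibria are distributionally stable under all better response paths, where $n$ is the dimension of the aggregate strategy. The bound depends on neither the payoffs nor the type distribution. In a supermodular game where every action is always optimal for some types, an equilibrium that is distributionally stable under all direction-biased best response dynamics must attract the consensus on its own median action. This leaves at most one equilibrium per pure action profile, which is sharp. If types are also scalar, we obtain an exact test for distributional stability under best response paths. When equilibria are regular, the same test characterizes stability under isolated random shuffles of types in large finite populations.

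## 1 Introduction

In this paper, we ask how many equilibria of a heterogeneous population can be stable when we do not know which types take which actions. Ely and Sandholm (2005) show that this information, the *strategy composition*, is irrelevant under the standard best response dynamic (BRD): the aggregate strategy obeys a closed equation, the homogenized BRD. Zusai (2018a) shows that the composition can change the long-run outcome once agents switch at different rates. He calls an equilibrium *distributionally stable* if it attracts all nearby aggregate strategies under every composition. He gives sufficient conditions for one population with two actions, and he proposes them as a selection criterion. He leaves open the relation to global games and conjectures an equivalence with stability under random shuffles of types.

There can be a great deal to select from. In a homogeneous random matching game, the supports of evolutionarily stable strategies cannot contain one another, so the size of the game limits their number (see Vickers and Cannings, 1988). With heterogeneous payoffs, the equilibrium condition contains an arbitrary distribution function, and no such limit exists. Our main finding is that distributional stability restores one.

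We first consider all games with affine payoffs, with no assumption of a potential or of complementarity. We require stability along every path of improving switches, whose rates may depend on type and time. The number of surviving equilibria is then bounded by a function of the size of the game alone (Theorem 1). The reason is that, among sufficiently many equilibria, two can always be given compositions from which improving switches lead to exactly the same state.

For supermodular games in which every action is always optimal for some types, we find the exact maximum. Payoffs may be nonlinear, and autonomous dynamics from Zusai's own class suffice. At most one equilibrium survives for each profile of median actions (Theorem 2). With scalar types, we also compute the least and greatest long-run outcomes from the initial aggregate strategy alone (Theorem 3).

Robustness to a whole class of dynamics is what random shuffles demand, because in a finite population every order of revisions has positive probability. We show that the bound for affine games carries over to large finite populations with a fixed better response protocol (Theorem 4). For regular games in the setting of Theorem 3, we prove a corrected form of Zusai's conjecture (Theorem 5).

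Our treatment of supermodular games borrows two ideas. One is the iterated best response bound of Milgrom and Roberts (1990). The other is to let all downward switches occur first. Arditti, Como, Fagnani, and Vanelli (2021), for binary actions, and Neary (2026) characterize the extreme equilibria reachable from a *known* action profile of a finite supermodular game. Here the profile is unknown. To our knowledge, no bound on the number of distributionally stable equilibria has been given before.

Section 2 describes the model. Section 3 treats linear games, Section 4 supermodular games, and Section 5 shuffles. Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 Aggregate games with additive types

There are finitely many populations $p$, each of unit mass. Population $p$ has its own action set $\mathcal A_p$ with $A_p\ge2$ elements. An **aggregate strategy** $\bar x$ lists the share $\bar x_a$ of each action in its population. The space of aggregate strategies has dimension
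$$n:=\sum_p(A_p-1).$$
An agent of population $p$ has a persistent **type** $\theta\in\mathbb R^{\mathcal A_p}$ and earns $F_a(\bar x)+\theta_a$ from action $a$. We write $\mathbb P$ and $\mathbb E$ for the type distribution and the expectation in the relevant population. The game is **linear** if $F$ is affine, as under pairwise random matching within or across populations. We maintain the following throughout.

**Assumption 1** (Continuity). *$F$ is Lipschitz continuous, and so is the c.d.f. of $\theta_j-\theta_i$ for any two actions $i\ne j$ of a population.*

At each $\bar x$, almost every type then has a unique best response. The mass of types whose best responses at $\bar x$ and $\bar y$ differ is at most a constant times $|\bar x-\bar y|$.

A **composition** $x$ measurably assigns a distribution $x(\theta)$ over actions to each type. Its aggregate is $\bar x=\mathbb Ex$. An aggregate strategy is an **equilibrium** if each $\bar x_a$ equals the mass of types whose best response to $\bar x$ is $a$.

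### 2.2 Better and best response paths

**Definition 1** (Response paths). A **better response path** is a trajectory of compositions that solves
$$\dot x_{t,j}(\theta)=\sum_i\big[x_{t,i}(\theta)\rho_{ij}(t,\theta)-x_{t,j}(\theta)\rho_{ji}(t,\theta)\big]$$
for bounded measurable rates $\rho_{ij}\ge0$ with two properties.

i) $\rho_{ij}(t,\theta)>0$ only if $j$ pays type $\theta$ more than $i$ at $\bar x_t$.

ii) For each $d>0$ there is $q>0$ such that, from some time on, every agent whose action falls short of the best payoff by at least $d$ switches to best responses at total rate at least $q$.

It is a **best response path** if, in addition, all switches are to best responses.

Solutions of the tempered BRD (Zusai, 2018b), and of the monotone exact optimization dynamics in Zusai (2018a), are best response paths. When every population has two actions, the two kinds of paths coincide. We single out a simple family of monotone exact optimization dynamics.

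**Definition 2** (Biased BRD). Order each action set and fix $\lambda\ge1$. In the **downward-biased BRD**, an agent with a suboptimal action switches to the best response at rate $\lambda$ if it is below the current action, and at rate 1 if it is above. The **upward-biased BRD** exchanges the two rates.

The standard BRD is the case $\lambda=1$. By Assumption 1 these dynamics are Lipschitz continuous in $L^1$, so each has a unique solution from every composition (see Zusai, 2019).

### 2.3 Distributional stability

**Definition 3** (Distributional stability). An equilibrium $\bar x^*$ is **distributionally stable** under a class of paths if it has a neighborhood such that $\bar x_t\to\bar x^*$ along every path in the class with $\bar x_0$ in that neighborhood. It is **strongly distributionally stable** if this holds for the class of all better response paths.

Zusai's definition takes the class to be the solutions of one dynamic. His **binary-choice game** has one population and two actions $O<I$. There we identify the aggregate strategy with the share $z$ of $I$. We write $F$ for $F_I-F_O$ and $P$ for the c.d.f. of $\theta_O-\theta_I$, so that equilibria solve $z=P(F(z))$.

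*Example* 1 (Unbounded multiplicity). Let $F(z)=z$. Choose a smooth $P$ with full support that crosses the diagonal transversally, $k$ times from above. Each of these $k$ crossings is stable under the homogenized BRD $\dot z=P(z)-z$. Each is therefore distributionally stable under the standard BRD, and $k$ is arbitrary. ∎

## 3 Bounded multiplicity in linear games

Let
$$K(n):=\big(24\cdot8^n(n+1)^6\big)^n.$$

**Theorem 1** (Merging of equilibria). *Consider a linear game. Among any $K(n)+1$ equilibria there are two, $\bar x$ and $\bar y$, that admit better response paths with $\bar x_0=\bar x$, $\bar y_0=\bar y$, and $x_t=y_t$ for all $t\ge1$. Hence at most $K(n)$ equilibria are strongly distributionally stable, whatever the payoffs and the type distribution.*

Call a type *loyal* to $j$ against $i$ on a set of aggregate strategies if it prefers $j$ to $i$ throughout the set. Loyal agents who start at $i$ can be moved to $j$ at any moment. With enough of them, we can steer the aggregate along any segment in the set.

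Among many equilibria, some are close together, but closeness is not enough. A popular action has many loyal agents, so the other shares can be lowered by a fixed amount. A rare action may have no more loyal agents than its own share, so that share can be raised only by a fixed *proportion*. The equilibria may involve arbitrarily many scales of rarity. Nor can we simply send all rare shares to zero, since the resulting change in payoffs may destroy every loyalty. The next lemma finds a meeting point that respects both constraints.

Fix affine functions $\ell_1,\dots,\ell_n$ on $\mathbb R^n$ and $\eta>0$ with $1/\eta$ an integer. Let $\mathcal E$ be a finite family of points in $\mathbb R^n_+$, possibly with repetitions. Let $C(\mathcal E)$ be the polytope on which each of the $2n$ functions $z_j$ and $\ell_j(z)$ lies between its minimum and its maximum over $\mathcal E$. Call coordinate $j$ **flat** on $\mathcal E$ if $\max_{e\in\mathcal E}e_j\le(1+\eta)\min_{e\in\mathcal E}e_j$.

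**Lemma 1** (Meeting point). *If $|\mathcal E|>(2\cdot8^nn^2/\eta)^n$, then there are a subfamily $\mathcal E'$, two of its members $\bar x$ and $\bar y$, and $z\in C(\mathcal E')$ such that $z_j\le\min(\bar x_j,\bar y_j)$ for every $j$ that is not flat on $\mathcal E'$.*

The next example shows that any bound must grow at least exponentially in $n$. It also shows that no choice of dynamic makes distributional stability select a unique equilibrium in general.

*Example* 2 (One equilibrium per pure profile). Label the actions of each population $1,\dots,A_p$, and let $F_a(\bar x)=-\sum_{i\in\mathcal A_p}(a-i)^2\bar x_i$. Let a mass $1-\epsilon$ of ordinary types have $|\theta_a|<1/4$ for all $a$. Let each remaining type have an action that is dominant by a margin of at least 1, with every action dominant for a positive mass.

Fix a pure profile $m=(m_p)$. There is $r>0$, independent of $\epsilon$, such that ordinary types prefer $m_p$ by a fixed margin whenever its share is at least $1-r$. Take $\epsilon<r/2$ and start with share at least $1-r/2$. The ordinary agents at $m_p$ have mass above $1-r$, so they never leave. No type ever changes its best response, and every better response path converges to the same equilibrium near $m$. This gives $\prod_pA_p$ strongly distributionally stable equilibria, or $2^n$ with binary actions. ∎

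## 4 Supermodular games

Order each action set. We now describe an aggregate strategy by its upper tails $X_a=\sum_{i\ge a}\bar x_i$, where $a$ ranges over all actions except the lowest of each population. Vectors are compared coordinatewise, and $\ll$ means strict inequality in every coordinate. The game is **supermodular** if $F_j-F_i$ is nondecreasing in $X$ whenever $j>i$. It need not be linear.

Let $B_a(X)$ be the mass of types whose best response to $X$ is at least $a$. The map $B$ is nondecreasing and Lipschitz continuous, and its fixed points are the equilibria. Let $\phi_t$ be the flow of the homogenized BRD $\dot X=B(X)-X$.

**Assumption 2** (Full diversity). *At every aggregate strategy, every action is the best response for a positive mass of types.*

This holds if types have full support, as in logit and probit models. It excludes corner equilibria.

### 4.1 One equilibrium for each median

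A pure profile $m$ is a **median** of $X$ if, in each population, $X_a\ge1/2$ for $a\le m_p$ and $X_a\le1/2$ for $a>m_p$. Every $X$ has a median. Let $X^m$ be the consensus in which all of population $p$ takes $m_p$.

**Theorem 2** (Median theorem). *Consider a supermodular game under Assumption 2. Let $X^*$ be distributionally stable under each biased BRD, and let $m$ be a median of $X^*$. Then $\phi_t(X^m)\to X^*$.*

*Hence no two such equilibria share a median, and there are at most $\prod_pA_p$ of them.*

The neighborhood in Definition 3 may depend on the dynamic here. The bound applies in particular to strongly distributionally stable equilibria, and the supermodular game in Example 2 attains it.

For the intuition, match the highest actions with the lowest best responses. Everyone who plays above the median then wants to move to the median or below. If downward switches are fast, the aggregate falls below the trajectory that starts from the consensus $X^m$. If upward switches are fast, it rises above that trajectory. It can return to $X^*$ in both cases only if the trajectory itself converges to $X^*$.

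### 4.2 How to test distributional stability?

Types are **scalar** if, in each population, $\theta_j-\theta_i=\sigma(\gamma_j-\gamma_i)$ for a random number $\sigma$ and fixed numbers $\gamma_a$ that strictly increase in $a$. This is automatic for a population with two actions.

Given an initial aggregate $Y$, define
$$\underline T_Y(X)=(B(X)+Y-\mathbf 1)_+,\qquad \overline T_Y(X)=\min\{B(X)+Y,\mathbf 1\}.$$
These are Fréchet bounds. For instance, $\underline T_Y(X)_a$ is the least possible mass of agents who start at $a$ or above and whose best response to $X$ is also at $a$ or above. Let $\underline Z(Y)$ be the greatest fixed point of $\underline T_Y$, and $\overline Z(Y)$ the least fixed point of $\overline T_Y$. Set
$$\underline E(Y)=\lim_{k\to\infty}B^k(\underline Z(Y)),\qquad \overline E(Y)=\lim_{k\to\infty}B^k(\overline Z(Y)).$$
The first sequence is nondecreasing and the second is nonincreasing, so both limits exist and are equilibria.

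**Theorem 3** (Sharp long-run bounds). *Consider a supermodular game with scalar types under Assumption 2. Let $0\ll Y\ll\mathbf 1$.*

*i) Every best response path with $X_0=Y$ satisfies*
$$\underline E(Y)\le\liminf X_t\le\limsup X_t\le\overline E(Y).$$

*ii) Each of $\underline E(Y)$ and $\overline E(Y)$ is the limit of a solution of a biased BRD with $X_0=Y$.*

*Thus $X^*$ is distributionally stable under best response paths if and only if $\underline E(Y)=\overline E(Y)=X^*$ for all $Y$ near $X^*$.*

### 4.3 Binary-choice games, risk dominance and global games

**Corollary 1** (Exact test). *Consider a binary-choice game with nondecreasing $F$ and finitely many equilibria, under Assumption 2. Let $g(z)=P(F(z))-z$. Let $e^-$ and $e^+$ be the nearest equilibria below and above an equilibrium $e$. Then $e$ is strongly distributionally stable if and only if*
$$\max_{[e^-,e]}g>1-e\qquad\text{and}\qquad\max_{[e,e^+]}(-g)>e,\tag{1}$$
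*where a condition is dropped if the corresponding neighbor does not exist. The first condition implies $e>1/2$, and the second implies $e<1/2$. So only the least and the greatest equilibrium can pass.*

*Example* 3 (Logit social interactions). Let $P(F(z))=1/(1+e^{-\beta(z-1/2)})$, as in Brock and Durlauf (2001). There are two locally stable equilibria when $\beta>4$. Numerical evaluation of (1) shows that they pass only when $\beta$ exceeds about 6.02, where the majority is about 93 percent. Between these values of $\beta$, no equilibrium is strongly distributionally stable. ∎

The test is consistent with risk dominance. Let $F(z)=z-c$ with $0<c<1/2$, so that $I$ is risk dominant. Let $P$ be symmetric about zero, and suppose there are three equilibria $e_1<e_2<e_3$. Then $g(1-z)\ge-g(z)$, which gives $e_3\ge1-e_1$. If $e_1$ passes, then $g$ exceeds $e_1\ge1-e_3$ somewhere. Since $g\le e_1$ outside $[e_2,e_3]$, the equilibrium $e_3$ passes too.

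The test does not agree with global games in general. The global game selection in these games is the potential maximizer (Serrano-Padial, 2020; see also Frankel, Morris, and Pauzner, 2003). With $P$ strictly increasing and three transversal equilibria, that selection is decided by the sign of $\int_{e_1}^{e_3}(F-P^{-1})$. Apply the same increasing piecewise linear map to $F$ and to the types. This leaves $g$, and hence (1), unchanged. Yet stretching $[F(e_2),F(e_3)]$ enough makes the integral positive, and stretching $[F(e_1),F(e_2)]$ enough makes it negative.

## 5 Random shuffles of payoff types

Now let each population have $N$ agents. Their types lie in the support of $\mathbb P$, and the empirical type distribution converges weakly to $\mathbb P$ as $N\to\infty$. A state assigns an action to each entry of the list of types.

A **revision chain** $R$ changes at most one action in each step. In a **better response chain**, a switch has positive probability exactly when it raises the agent's payoff, evaluated at the current aggregate. In a **best response chain**, it has positive probability exactly when it does so and leads to a best response. The probabilities are otherwise arbitrary. A **shuffle** $S$ permutes the types within each population uniformly at random, leaving each agent's action unchanged.

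Let $R^\infty$ be the Cesàro limit of the powers of $R$. The chain $SR^\infty$ describes isolated shuffles, each followed by complete adjustment. We call its recurrent classes **conventions**. A stationary distribution $\mu_\varepsilon$ of $(1-\varepsilon)R+\varepsilon S$ satisfies
$$\mu_\varepsilon=\mu_\varepsilon S\sum_{k\ge0}\varepsilon(1-\varepsilon)^kR^k.$$
So any limit point $\mu$ as $\varepsilon\to0$ satisfies $\mu=\mu SR^\infty$. The **stochastically stable** states, those charged by such a $\mu$ (Young, 1993), therefore belong to conventions.

### 5.1 The number of conventions

**Theorem 4** (Bounded number of conventions). *Consider a linear game with better response chains. There is $\epsilon>0$ such that, for all large $N$, at most $K(n)$ conventions contain a state whose aggregate is within $\epsilon$ of an equilibrium. If $F$ has a potential, there are at most $K(n)$ conventions altogether for all large $N$.*

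### 5.2 Relation with distributional stability

**Definition 4** (Stability under shuffles). An equilibrium is **stable under shuffles** if it has a neighborhood $\mathcal W$ with the following property. For every neighborhood $\mathcal V$ and all large $N$, the chain $SR^\infty$ moves every state with aggregate in $\mathcal W$ to a state with aggregate in $\mathcal V$ with probability one.

Such an equilibrium survives any number of isolated shuffles. Call the game **regular** if $B$ is differentiable at every equilibrium and $I-DB$ is invertible there.

**Theorem 5** (Equivalence). *Consider a regular supermodular game with scalar types under Assumption 2, with any best response chains. An equilibrium is stable under shuffles if and only if it is distributionally stable under best response paths.*

The equivalence fails if distributional stability refers only to the mean dynamic of the chain. In Example 1, all $k$ locally stable equilibria are distributionally stable under the standard BRD, but at most two are stable under shuffles.

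When the test separates two locally stable equilibria strictly, it also identifies the stochastically stable one.

**Corollary 2** (Stochastic stability). *Under the assumptions of Theorem 5, consider a binary-choice game with exactly three equilibria $e_1<e_2<e_3$. Suppose that $e_3$ passes (1) and that $\max_{[e_1,e_2]}(-g)<e_1$. Then the aggregates of all stochastically stable states converge to $e_3$ as $N\to\infty$.*

## 6 Concluding remarks

Distributional stability, imposed over a class of dynamics, may retain several equilibria or none. In the linear and supermodular games studied here, it limits their number by the size of the game, however rich the heterogeneity.

Two questions remain for linear games. First, the largest possible number of strongly distributionally stable equilibria lies between $2^n$ and $2^{O(n^2)}$, and we do not know its order. Second, Theorem 1 uses better responses with time-dependent rates. We do not know whether autonomous best response dynamics alone give such a bound, as they do in Theorem 2.

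## A Proofs

### A.1 Proof of Lemma 1

Call a family *separated* if the conclusion of the lemma fails for it. Subfamilies of a separated family are separated. We show by induction on $k$ that a separated family with at most $k$ nonflat coordinates has at most $M^k$ members, where $M=2\cdot8^nn^2/\eta$.

If $k=0$, any two members satisfy the conclusion with $z=\bar x$. So a separated family has at most one member.

Let $k\ge1$, and let $\mathcal E$ be separated with at most $k$ nonflat coordinates. A vertex of $C(\mathcal E)$ is determined by $n$ of the $2n$ defining functions and one extreme value for each. There are thus at most $2^n\binom{2n}{n}\le8^n$ vertices, all in $\mathbb R^n_+$.

By Carathéodory's theorem, each $e\in\mathcal E$ is a convex combination of at most $n+1$ vertices. Assign to $e$ a vertex $v(e)$ with weight at least $1/(n+1)$. Then
$$v(e)\le(n+1)e.$$
Call $e$ *good* if $v_j(e)\le e_j$ for every nonflat $j$. Two good members cannot share a vertex $v$, since the conclusion would then hold with $\mathcal E'=\mathcal E$ and $z=v$. So at most $8^n$ members are good.

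Any other member $e$ has a nonflat coordinate $j$ with $v_j/(n+1)\le e_j<v_j$, where $v=v(e)$. Divide this interval into $n/\eta$ pieces of length $\eta v_j/(n+1)$. Group these members by the vertex, the coordinate and the piece. There are at most $8^nn^2/\eta$ groups.

On each group the coordinate $j$ is flat, and coordinates flat on $\mathcal E$ remain flat. Each group therefore has at most $M^{k-1}$ members, and
$$|\mathcal E|\le8^n+(8^nn^2/\eta)M^{k-1}\le M^k.\qquad\square$$

### A.2 Proof of Theorem 1

Let $\eta=1/(2(n+1)^2)$.

*Step 1: the meeting point.* For each equilibrium, choose an action with the largest share in each population and call it the *hub*. Its share is at least $1/(n+1)$. Classify the equilibria by their hubs, which gives at most $\prod_pA_p\le2^n$ classes. Subdivide according to which of the cells $\{0\},(0,\eta],(\eta,2\eta],\dots$ contains each of the $n$ nonhub shares. Since
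$$2^n(1+1/\eta)^n(2\cdot8^nn^2/\eta)^n\le K(n),$$
some class is large enough for Lemma 1.

Use the nonhub shares as coordinates, and let $\ell_j=F_j-F_h$, where $h$ is the hub of the population of $j$. Lemma 1 gives $\mathcal E'$, $\bar x$, $\bar y$ and $z$. Define $z_h$ so that the shares in each population sum to one.

*Step 2: loyal types.* Let
$$U_j=\{\theta:\theta_j-\theta_h+\min\nolimits_{\mathcal E'}\ell_j>0\},\qquad D_j=\{\theta:\theta_j-\theta_h+\max\nolimits_{\mathcal E'}\ell_j<0\}.$$
Throughout $C(\mathcal E')$, types in $U_j$ strictly prefer $j$ to $h$, and types in $D_j$ strictly prefer $h$ to $j$.

The set $U_j$ contains every type whose unique best response is $j$ at the equilibrium in $\mathcal E'$ that minimizes $\ell_j$. The set $D_j$ contains every type whose unique best response is $h$ at the one that maximizes $\ell_j$. Hence
$$\mathbb P(U_j)\ge\min_{e\in\mathcal E'}e_j,\qquad \mathbb P(D_j)\ge\frac1{n+1}.$$
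The largest upward and downward movements needed to reach $z$ are
$$u_j=\big(z_j-\min(\bar x_j,\bar y_j)\big)_+,\qquad d_j=\big(\max(\bar x_j,\bar y_j)-z_j\big)_+.$$
If $u_j>0$, then $j$ is flat on $\mathcal E'$, so $u_j\le\eta\,\mathbb P(U_j)$. Also $d_j\le\eta$, since $\bar x_j$, $\bar y_j$ and $z_j$ lie in one cell. In each population, with the convention $0/0=0$,
$$\sum_j\left(\frac{u_j}{\mathbb P(U_j)}+\frac{d_j}{\mathbb P(D_j)}\right)\le n(n+2)\eta\le\frac12.\tag{A.1}$$

Define the residual shares $c_j=z_j-u_j=\min(z_j,\bar x_j,\bar y_j)$ and $c_h=z_h-\sum_jd_j$. Then $c_h\ge1/(n+1)-2n\eta>0$. Also $c_j>0$, unless $\bar x_j=\bar y_j=z_j=0$.

*Step 3: the common composition.* Work in one population. Let $\alpha_j=\mathbf 1_{U_j}/\mathbb P(U_j)$, or zero if $U_j$ is null, and let $\beta_j=\mathbf 1_{D_j}/\mathbb P(D_j)$. Put $r=\sum_j(u_j\alpha_j+d_j\beta_j)$. Then $r\le1/2$ by (A.1), and $\sum_ac_a=1-\mathbb Er$. Define
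$$w_j=\frac{1-r}{1-\mathbb Er}\,c_j+u_j\alpha_j,\qquad w_h=\frac{1-r}{1-\mathbb Er}\,c_h+\sum_jd_j\beta_j.$$
This is a composition with aggregate $z$. For $0\le t\le1$, set
$$x_{t,j}=w_j+(1-t)\big[(\bar x_j-z_j)_+\beta_j-(z_j-\bar x_j)_+\alpha_j\big],\qquad x_{t,h}=1-\sum_jx_{t,j}.$$
By the definitions of $u_j$ and $d_j$, we have $x_{t,a}\ge c_a/2$ for every action $a$.

Do this in all populations at once. The aggregate is then $(1-t)\bar x+tz$, which lies in $C(\mathcal E')$ by convexity. The only flows go from $j$ to $h$ within $D_j$ and from $h$ to $j$ within $U_j$, so all are improving. The rates are bounded, because every action $a$ with an outflow has $c_a>0$.

Construct $y_t$ from $\bar y$ in the same way. Then $x_1=y_1=w$. Continue both paths by the standard BRD. Two distinct equilibria cannot both be the limit of this common path, which proves the last assertion. $\square$

### A.3 Proof of Theorem 2

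Let $b^-(\theta,X)$ and $b^+(\theta,X)$ be the least and greatest best responses. Both are nondecreasing in $X$. Let $\Theta_a(X)=\{\theta:b^+(\theta,X)\ge a\}$ and $\xi_a=\sum_{i\ge a}x_i$. Let $L$ be a Lipschitz constant of $B$.

Reversing the order of all action sets preserves supermodularity and exchanges the two biases. Every statement below therefore has a mirror image.

Under the downward-biased BRD, almost everywhere,
$$\dot\xi_a=\mathbf 1_{\Theta_a(X_t)}(1-\xi_a)-\lambda(1-\mathbf 1_{\Theta_a(X_t)})\xi_a.\tag{A.2}$$
Given an initial composition, define $T(X)_a=\mathbb E[\xi_{0,a}\mathbf 1_{\Theta_a(X)}]$. This is a continuous nondecreasing map of the space of aggregate strategies into itself. Its greatest fixed point is $Z=\lim_kT^k(\mathbf 1)$.

**Lemma 2.** *Let $W\gg Z$ be an aggregate strategy. For large $\lambda$, there is $t_0$ such that the downward-biased solution satisfies $X_{t_0+t}\le\phi_t(W)$ for all $t\ge0$.*

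*Proof.* Fix $k$ with $T^k(\mathbf 1)\ll W$. Put $\tau=\lambda^{-1/2}$ and $\zeta=k\tau+e^{-\lambda\tau}$. Define $W^0=\mathbf 1$ and $W^{i+1}=\min\{T(W^i)+\zeta\mathbf 1,\mathbf 1\}$.

We claim that $X_t\le W^i$ on $[i\tau,k\tau]$. This is trivial for $i=0$. Suppose that it holds for $i$, and let $t\in[(i+1)\tau,k\tau]$. By (A.2), $\xi_{t,a}\le\xi_{0,a}+k\tau$ for almost every type. Outside $\Theta_a(W^i)$, the function $\xi_a$ decays at rate $\lambda$ during $[i\tau,t]$, so $\xi_{t,a}\le e^{-\lambda\tau}$ there. Taking expectations proves the claim for $i+1$.

As $\lambda\to\infty$, we have $\zeta\to0$ and $W^k\to T^k(\mathbf 1)$. So $X_{t_0}\le W$ at $t_0=k\tau$ for large $\lambda$.

Since $\lambda\ge1$, (A.2) also gives $\dot X\le B(X)-X$. For any $X$ and $X'$,
$$B_a(X)-B_a(X')\le B_a(X)-B_a(X\wedge X')\le L|(X-X')_+|.\tag{A.3}$$
By Gronwall's inequality, $(X_{t_0+t}-\phi_t(W))_+$ remains zero. $\square$

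To prove the theorem, let $\omega$ be uniform on $[0,1]$. In each population, define the action $\chi(\omega)$ by requiring that $\chi(\omega)\ge a$ if and only if $\omega\le X^*_a$. Since $X^*$ is an equilibrium, the best response to $X^*$ has the same distribution as $\chi(\omega)$.

Give each type with best response $b$ the conditional distribution of $\chi(1-\omega)$ given $\chi(\omega)=b$. This composition has aggregate $X^*$ and satisfies
$$T(X^*)_a=(2X^*_a-1)_+.$$
Since $Z\le T(\mathbf 1)\le X^*$, we get $Z=T(Z)\le T(X^*)$. Thus $Z_a=0$ for $a>m_p$. By Assumption 2, $Z_a\le X^*_a<1$ for all $a$.

For $s>0$, every coordinate of $\phi_s(X^m)$ is positive, again by Assumption 2. The coordinates with $a\le m_p$ are at least $e^{-s}$. Hence $Z\ll\phi_s(X^m)$ for small $s$.

Apply Lemma 2 with $W=\phi_s(X^m)$. The biased solution starts at aggregate $X^*$, so it converges to $X^*$ by distributional stability. Therefore
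$$X^*\le\liminf_{t\to\infty}\phi_t(X^m).$$
The profile $m$ remains a median when the orders are reversed. The mirror argument gives $\limsup_t\phi_t(X^m)\le X^*$. $\square$

### A.4 Proofs of Theorem 3 and Corollary 1

*Part i).* Let $Z=\underline Z(Y)$. Every composition with aggregate $Y$ satisfies
$$\mathbb E[\xi_{0,a}\mathbf 1_{\Theta_a(Z)}]\ge(Y_a+B_a(Z)-1)_+=Z_a.$$
Along a best response path, $\xi_a(\theta)$ falls at a bounded rate, and only while $\theta$ has a best response below $a$. At time $s$, the types in $\Theta_a(Z)$ for which this is so have mass at most $B_a(Z)-B_a(Z\wedge X_s)$. By (A.3), for some constant $L'$,
$$Z_a-X_{t,a}\le\mathbb E[(\xi_{0,a}-\xi_{t,a})\mathbf 1_{\Theta_a(Z)}]\le L'\int_0^t|(Z-X_s)_+|\,ds.$$
Gronwall's inequality gives $X_t\ge Z$ for all $t$.

Next suppose that $\liminf X_t\ge W$. Take a type whose unique best response to $W$ is some $b\ge a$. We have $X_t\ge X_t\wedge W\to W$. By continuity and supermodularity, there is $d>0$ such that $b$ beats every action below $a$ by at least $d$ at $X_t$, for all large $t$.

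From then on, this type never switches to an action below $a$. By Definition 1 ii), it leaves those actions at a rate bounded away from zero. So $\xi_{t,a}(\theta)\to1$, and Fatou's lemma gives $\liminf X_t\ge B(W)$.

Iterating from $W=Z$ yields $\liminf X_t\ge\underline E(Y)$. The upper bound is the mirror image.

*Part ii).* Choose the composition with aggregate $Y$ in which actions decrease with $\sigma$. Each $\Theta_a(X)$ is an upper interval of values of $\sigma$, so $T=\underline T_Y$. Since $B\gg0$ and $Y\ll\mathbf 1$,
$$Z=(B(Z)+Y-\mathbf 1)_+\ll B(Z)\le\underline E(Y).\tag{A.4}$$
Apply Lemma 2 to the equilibrium $W=\underline E(Y)$. It gives $X_t\le\underline E(Y)$ for large $t$, and part i) then gives convergence. The case of $\overline E(Y)$ is the mirror image.

The last assertion of the theorem follows, because $0\ll X^*\ll\mathbf 1$ by Assumption 2. $\square$

*Proof of Corollary 1.* Part i) implies $\underline E\le\overline E$. So stability is equivalent to $\underline E(Y)\ge e\ge\overline E(Y)$ for all $Y$ near $e$.

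The inequality $\underline E(Y)\ge e$ is automatic if $e^-$ does not exist. Otherwise, since $\underline E(Y)$ is the least equilibrium weakly above $\underline Z(Y)$, it is equivalent to $\underline Z(Y)>e^-$. Now $\underline Z(Y)$ is the greatest $z$ with $\underline T_Y(z)\ge z$. So the condition says that $g(z)\ge1-Y$ for some $z>e^-$.

This holds for all $Y$ near $e$ exactly when $\max_{[e^-,1]}g>1-e$. Points $z\ge e$ are irrelevant, since $g(z)\le1-e$ there. This gives the first condition in (1). It implies $e>1/2$, because $g\le B\le e$ on $[e^-,e]$. The second condition is the mirror image. $\square$

### A.5 Proof of Theorem 4

Suppose that the first assertion fails. Along some sequence $N\to\infty$, there are then $K(n)+1$ distinct conventions containing states whose aggregates converge to equilibria. The limits need not be distinct, but Steps 1 and 2 of Section A.2 allow repetitions. They yield $\mathcal E'$, $\bar x$, $\bar y$ and $z$. Let $\bar x^N\to\bar x$ and $\bar y^N\to\bar y$ be the corresponding aggregates, which come from two different conventions.

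For a nonhub action $j$, set
$$z^N_j=\begin{cases}\lfloor Nz_j\rfloor/N&\text{if }u_j>0,\\ \min\{\lfloor Nz_j\rfloor/N,\ \bar x^N_j,\ \bar y^N_j\}&\text{if }u_j=0.\end{cases}$$
Then $z^N\to z$. Define $u^N_j$ and $d^N_j$ as before. They converge to $u_j$ and $d_j$, and $u^N_j=0$ whenever $u_j=0$.

Shrink $U_j$ and $D_j$ to the open sets on which the defining inequalities hold with margin greater than $\delta$. Take $\delta$ small and then $N$ large. By weak convergence, the sum in (A.1), computed with $u^N_j$, $d^N_j$ and the empirical frequencies of these smaller sets, is at most 1.

Consequently, the total number of agents required from any subcollection of these sets is at most the size of its largest set. By Hall's theorem, we can choose pairwise disjoint groups of $Nu^N_j$ agents from the smaller $U_j$ and $Nd^N_j$ agents from the smaller $D_j$.

Let the former groups play $j$ and the latter play their hub. Assign actions to the other agents so that the aggregate is $z^N$. This is possible because the residual shares are nonnegative for large $N$. Call the resulting state $w^N$.

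In $w^N$, move $N(z^N_j-\bar x^N_j)_+$ agents of the $U_j$ group back to the hub, and $N(\bar x^N_j-z^N_j)_+$ agents of the $D_j$ group back to $j$. The new state has aggregate $\bar x^N$, so a shuffle reaches it from the first convention.

Now let these agents return one at a time, with the groups advancing proportionally. The aggregate stays within $O(1/N)$ of the segment from $\bar x^N$ to $z^N$, and hence within $o(1)$ of $C(\mathcal E')$. Every switch gains at least $\delta/2$ for large $N$. So $R$ reaches $w^N$ with positive probability.

The same holds for the second convention. Any recurrent state of $R$ that is reachable from $w^N$ then belongs to both conventions, a contradiction.

Finally, let $F$ have a potential $f$. A switch changes $Nf(\bar x)+\sum_{\text{agents}}\theta_{\text{action}}$ by the agent's gain plus $O(1/N)$. A convention is a union of recurrent classes of $R$, so it is closed under revisions. At a state that maximizes this function over the convention, no agent can gain more than $O(1/N)$. By weak convergence and Assumption 1, every limit of the aggregates of such states is an equilibrium. For large $N$, the first assertion therefore counts all conventions. $\square$

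### A.6 Proofs of Theorem 5 and Corollary 2

Let $B^{N,\pm}_a(X)$ be the share of agents with $b^\pm(\theta,X)\ge a$. Ties have $\mathbb P$-measure zero, so weak convergence gives $B^{N,\pm}(X^N)\to B(X)$ whenever $X^N\to X$.

**Lemma 3.** *Let $X^N$ be the coordinatewise minimum of the aggregate over a recurrent class of $R$. Every limit point $X$ of $X^N$ satisfies $X\ge B(X)$.*

*Proof.* Consider an agent with $b^-(\theta,X^N)\ge a$. Within the class, this agent leaves any action below $a$ with positive probability and never switches to one. So the agent plays at least $a$ throughout the class. Hence $X^N\ge B^{N,-}(X^N)$. $\square$

**Lemma 4.** *Let $0\ll Y\ll\mathbf 1$, $Y^N\to Y$ and $\delta>0$. For large $N$, the chain $SR^\infty$ leads with positive probability from any state with aggregate $Y^N$ to a state with aggregate at most $\underline E(Y)+\delta\mathbf 1$.*

*Proof.* Let $Z=\underline Z(Y)$ and $e=\underline E(Y)$, so that $Z\ll e$ by (A.4). The point $e$ is interior by Assumption 2, and $M=DB(e)$ is a nonnegative matrix.

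Suppose that the Perron root of $M$ exceeds 1, with eigenvector $v\ge0$. For small $s>0$, we have $Z\le e-sv$ and $B(e-sv)\le e-sv$. The latter follows from differentiability on the support of $v$ and from monotonicity elsewhere. Then $B^k(Z)\le e-sv$ for all $k$, which contradicts $B^k(Z)\to e$.

By regularity, the Perron root is therefore below 1. Put $W=e+s(I-M)^{-1}\mathbf 1$. For small $s>0$,
$$e\le W\le e+\delta\mathbf 1\qquad\text{and}\qquad B(W)\ll W.$$

With positive probability, a shuffle arranges the actions in decreasing order of $\sigma$. Let agents who play above $b^+$ then switch to $b^+$, one at a time, until none remains. Let $X^N$ be the resulting aggregate. Each agent now plays at most his initial action and at most $b^+(\theta,X^N)$. These two bounds are oppositely ordered in $\sigma$, so
$$X^N\le\big(B^{N,+}(X^N)+Y^N-\mathbf 1\big)_+.$$
Every limit point $X$ of $X^N$ thus satisfies $X\le\underline T_Y(X)$, which implies $X\le Z\ll W$.

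For large $N$, every agent therefore plays at most $b^+(\theta,W)$. In any state with this property, the aggregate is at most $B^{N,+}(W)\le W$. Best responses then preserve the property, so the aggregate stays at most $W$ forever. $\square$

*Proof of Theorem 5.* Suppose that $X^*$ is stable under shuffles. For $Y$ near $X^*$, Lemma 4 forces $X^*\le\underline E(Y)$, and its mirror image forces $\overline E(Y)\le X^*$. Since $\underline E\le\overline E$, Theorem 3 gives distributional stability.

Conversely, suppose that $X^*$ is distributionally stable under best response paths. By Theorem 3, there is $\epsilon>0$ with
$$\underline E(X^*-2\epsilon\mathbf 1)=\overline E(X^*+2\epsilon\mathbf 1)=X^*.$$
Let $\mathcal W$ be the $\epsilon$-ball around $X^*$ in the maximum norm, and let $Z=\underline Z(X^*-2\epsilon\mathbf 1)$.

Take any state with aggregate in $\mathcal W$. For large $N$, the agents who play at least $a$ and have $b^-(\theta,Z)\ge a$ form a share of at least
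$$\big(X^*_a-\epsilon+B^{N,-}_a(Z)-1\big)_+\ge Z_a.$$
None of them moves below $a$ while the aggregate is at least $Z$. By induction on the steps of $R$, the aggregate stays at least $Z$ forever.

Apply Lemma 3 to any recurrent classes reached from such states. Every limit point of their minima satisfies $X\ge Z$ and $X\ge B(X)$. Hence $X\ge B^k(Z)$ for all $k$, and so $X\ge X^*$. By the mirror argument, every limit point of their maxima is at most $X^*$. Thus $X^*$ is stable under shuffles. $\square$

*Proof of Corollary 2.* Take a convention for each $N$, and a state in it. By Lemma 3 and its mirror image, every limit point $Y$ of the aggregates of such states lies in $[e_1,e_3]$. Pass to a convergent subsequence.

By regularity, $g\ge0$ on $[0,e_1]$ and on $[e_2,e_3]$. Together with the hypothesis, this gives $B(z)+Y>z$ on $[0,e_3]$. Hence $\overline Z(Y)>e_3$ and $\overline E(Y)=e_3$.

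By the mirror image of Lemma 4, the conventions contain states whose aggregates approach $e_3$. By Corollary 1 and Theorem 5, $e_3$ is stable under shuffles. So for any neighborhood $\mathcal V\subset\mathcal W$ of $e_3$ and large $N$, each of these conventions enters $\mathcal V$ and never leaves it. Being a recurrent class, it lies entirely in $\mathcal V$. Since every stochastically stable state belongs to a convention, the result follows. $\square$
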